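# The Best Possible Graph Factor in Semi-Parametric Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user graph should help a bandit algorithm when it is right and do no harm when it is wrong. Choi, Kim, Paik and Paik (2022) bound the regret of their semi-parametric algorithm by a graph factor times the graph-free rate $\sqrt{nT}$, for $n$ users and $T$ rounds. We determine how small such a factor can be. We take the contexts to be i.i.d. and, as their model permits, let the arrival of users respond to the past. Among algorithms with regret at most $\rho$ whenever the graph is exactly right, the optimal worst-case regret is

$$\sqrt{nT}+T\min\Big\{1,\ \frac{n^{2/3}}{\rho}+\frac{n^3}{\rho^3}\Big\},$$

up to logarithms and factors depending on the dimension and the spread of the contexts. This holds on every connected graph and for every non-degenerate context distribution. The best graph factor compatible with the graph-free guarantee is therefore $\min\{n,T/n\}^{-1/3}$. The lower bound uses departures of users to hide their differences. The matching algorithm uses a homogeneity test that withstands such departures.

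## 1 Introduction

In a multi-user contextual bandit, a network can tell the learner which users are likely to have similar preferences. If the network is reliable, pooling observations can reduce regret from order $\sqrt{nT}$ to order $\sqrt T$. Its reliability is seldom known in advance, and checking it requires recommending items that appear to be inferior.

Choi et al. (2022) study this setting with an arbitrary time-varying baseline in the rewards. In fixed dimension, their algorithm SemiGraphTS has regret $\widetilde O(\max_j\Psi_{j,T}\sqrt{nT})$, where $\Psi_{j,T}<1$ measures the benefit of the graph. The guarantee remains valid when the graph is misleading, a case they simulate by reversing the signs of some users' parameters. However, $\Psi_{j,T}$ is never smaller than $1/\sqrt2$ (Remark 1). We ask how large a benefit is possible for any algorithm with this robustness.

Our contributions are the following.

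- We prove a lower bound on the trade-off between regret under a correct graph and worst-case regret (Theorem 1). It implies that a robust algorithm cannot have a graph factor of smaller order than $\min\{n,T/n\}^{-1/3}$, even when the graph is exactly right.
- We construct an algorithm that attains the whole trade-off, up to logarithms and powers of the dimension (Theorem 2). Thus a polynomial improvement on the bound of Choi et al. is possible, although the pooled rate $\sqrt T$ is not.
- We show that the baseline has a polynomial price. There are contexts for which the trade-off disappears once the baseline is known to be zero (Remark 2).

## 2 Model and problem setting

Let $\mathcal G$ be a connected graph on $n\ge2$ users, and let $T\ge n$. User $j$ has an unknown parameter $\mu_j\in\mathbb R^d$ with $\|\mu_j\|\le1$. Round $t$ proceeds as follows.

1. A user $j_t$ is selected by an arbitrary, possibly randomized, rule based on the past.
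2. Contexts $b(t)=(b_1(t),\dots,b_N(t))$ in the unit ball are drawn from a distribution $\mathcal D$, independently of everything so far.
3. An unobserved baseline $\nu_{j_t}(t)\in[-1,1]$ is selected by an arbitrary rule based on everything so far.
4. The learner sees $j_t$ and $b(t)$, selects an arm $a(t)$ using fresh randomness, and receives
$$r_t=\nu_{j_t}(t)+b_{a(t)}(t)^\top\mu_{j_t}+\eta_t .$$

The noise $\eta_t$ is centered and 1-sub-Gaussian given everything preceding it. This is the model of Choi et al., specialized to i.i.d. contexts. The cumulative regret is

$$R(T)=\sum_{t=1}^T\Big\{\max_i b_i(t)^\top\mu_{j_t}-b_{a(t)}(t)^\top\mu_{j_t}\Big\}.$$

An *instance* consists of the parameters together with the rules for users, baselines and noise. In particular, whether a user returns may depend on that user's preferences and experience.

The fit of the graph is measured by the residuals of the random-walk Laplacian,

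$$\Delta_j=\mu_j-\frac1{\deg(j)}\sum_{k\sim j}\mu_k .$$

They all vanish exactly when all users have the same parameter. For a given algorithm and a given $\mathcal D$, define

$$R_0=\sup_{\text{instances with }\Delta\equiv0}\mathbb E R(T),\qquad R_1=\sup_{\text{all instances}}\mathbb E R(T).$$

Clearly $R_0\le R_1$. A lower bound on $R_0$ also applies to every smoothness class that contains the constant parameters. We measure the spread of the contexts by

$$\kappa=\tfrac12\max_{\|u\|=1}\mathbb E\big[\max_i b_i^\top u-\min_i b_i^\top u\big]\in[0,1].$$

We assume $\kappa>0$, since otherwise all arms coincide almost surely. We write $t_{\rm mix}$ for the time after which the lazy random walk on $\mathcal G$ is within total variation $1/4$ of stationarity from every start. The letters $c\le 1$ and $C$ denote positive absolute constants.

### 2.1 Related work

**Graph-based and semi-parametric bandits.** Laplacian regularization across users was studied by Cesa-Bianchi et al. (2013) and Yang et al. (2020). It was extended to kernels by Wu and Amini (2026), whose confidence widths use a given bound on the smoothness. Do et al. (2023) prove upper and lower bounds for multiple agents with a known level of heterogeneity. Our concern is the cost of lacking such knowledge. Removing a baseline by randomizing and centering the action is due to Greenewald et al. (2017), Krishnamurthy et al. (2018) and Kim and Paik (2019).

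**Model selection.** Pareto frontiers for bandit regret were studied by Lattimore (2015), and Foster et al. (2020) posed the model selection problem for contextual bandits. The closest result is that of Marinov and Zimmert (2021). For a fixed number of fixed arms and bounded rewards, their algorithm gives $R_0=\widetilde O(\rho)$ and $R_1=\widetilde O(\rho+nT/\rho)$. To our knowledge, this is the best previous trade-off that permits responsive arrivals. It gives no gain when $R_1$ must be of order $\sqrt{nT}$.

Their matching lower bound uses an adversary that ends a phase once the learner has explored it. That bound requires the learner to compete with a fixed arm even in heterogeneous environments, so it does not apply to $R_0$. Indeed, Theorem 2 beats it polynomially.

**Testing and dropout.** Testing a small model and switching upon rejection appears in Chatterji et al. (2020) and Foster et al. (2019). The latter use a quadratic statistic with i.i.d. data. With fixed sample sizes, heterogeneity among $n$ means is detectable when its total squared signal is of order $\sqrt n$ (Ingster and Suslina, 2003). In our analysis $n^{2/3}$ takes the place of $\sqrt n$. It is a classical observation that informative dropout can be confused with dropout depending only on observed data (Diggle and Kenward, 1994; Molenberghs et al., 2008). Our lower bound quantifies how many departures this confusion requires.

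## 3 Proposed Algorithm

The algorithm, SemiAudit, learns from pooled data and keeps checking its conclusions on individual users. Several components are standard:

- phased elimination (Lattimore and Szepesvári, 2020);
- barycentric spanners (Awerbuch and Kleinberg, 2008);
- replacing random contexts by the mean features of greedy policies (Hanna et al., 2023);
- occasionally replaying eliminated actions (Bubeck and Slivkins, 2012; Auer et al., 2019).

The new component is the test. Throughout, $\iota=\lceil C_0\log(2dT)\rceil$ for a sufficiently large absolute constant $C_0$.

**Comparisons.** Let $\Pi$ consist of the greedy policies of the points of a $1/T$-net of the unit ball, with $|\Pi|\le(3T)^d$. For every user, some policy in $\Pi$ loses at most $2/T$ per round. Put $\phi(\pi)=\mathbb E\,b_{\pi(b)}$ and $V_j(\pi)=\phi(\pi)^\top\mu_j$.

To *compare* $\pi$ and $\pi'$, draw a fair sign $\sigma$, follow $\pi$ if $\sigma=1$ and $\pi'$ otherwise, and record $y=2\sigma r_t$. The pair is always chosen without looking at $b(t)$. The sample $y$ then has mean $V_{j_t}(\pi)-V_{j_t}(\pi')$, whatever the baseline.

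**Levels.** Level $l$ has accuracy $\epsilon_l=2^{-l}$ and an active set $A_l$, with $A_0=\Pi$.

To *open* level $l$, let $\hat\phi_l$ be the empirical version of $\phi$ from all earlier contexts, or zero if there are none. Among the differences $\hat\phi_l(\pi)-\hat\phi_l(\pi')$ with $\pi,\pi'\in A_l$, choose a basis of their span with maximal volume. By Cramer's rule, every difference has coefficients in $[-1,1]$ in this basis. Pad the corresponding pairs of policies with trivial pairs $(\pi,\pi)$ to obtain $d$ pairs, labeled $(l,1),\dots,(l,d)$.

The level is *closed* after each pair has received $\iota4^l$ learning samples. Let $\hat\theta_{lk}$ be the average for pair $(l,k)$, clipped to $[-2,2]$. Choose $\hat\mu_l$ whose inner product with each basis vector is the corresponding $\hat\theta_{lk}$. With $\hat V_l(\pi)=\hat\phi_l(\pi)^\top\hat\mu_l$, set

$$A_{l+1}=\{\pi\in A_l:\hat V_l(\pi)\ge\max\nolimits_{A_l}\hat V_l-12d\epsilon_l\}.$$

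**The test statistic.** Further comparisons of a pair from a closed level are called *audits*. Fix an integer $K\ge1$. Divide each user's audit samples for that pair into consecutive blocks $s=1,2,\dots$, with lengths and weights

$$w_s=2^{\lceil s/K\rceil},\qquad \omega_s=\min\{1,s/K\}.$$

For a candidate common mean $z$, define

$$U(z)=\sum_{j=1}^n\sum_{s\ge1}\frac{\omega_s}{w_s-1}\sum_{\{y,y'\}}(y-z)(y'-z). \tag{1}$$

The inner sum runs over unordered pairs of distinct samples observed so far in block $s$ of user $j$. Unfinished blocks are included.

Given a target $\rho$ with $\max\{n,\sqrt T\}\le\rho\le\sqrt{nT}$, set

$$\gamma=\frac\rho T,\quad l_*=\Big\lfloor\log_2\frac1\gamma\Big\rfloor,\quad K=\Big\lfloor\min\Big\{n^{1/3},\frac{\rho^2}{n^2}\Big\}\Big\rfloor,\quad H=\sqrt{nK\iota^3}+\frac{21n\iota}K .$$

Call level $l$ *coarse* if $\iota4^l\le2K$, and *fine* otherwise.

> **Algorithm 1 (SemiAudit).** Open level 0. In each round, perform exactly one of steps 1–3, followed by step 4.
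>
> 1. *Entry audit.* If user $j_t$ has fewer than $\min\{\iota4^l,2K\}$ audit samples for some pair $(l,k)$ of a closed level, audit such a pair with the smallest $l$.
> 2. *Random audit.* Otherwise, select each pair $(l,k)$ of a closed fine level with probability $\gamma/(d\epsilon_l)$, and audit it. These probabilities sum to at most one.
> 3. *Learning.* With the remaining probability, compare the next pair of the open level $l$, in cyclic order. If $l<l_*$ and its learning samples are complete, close it and open level $l+1$.
> 4. *Alarm.* Raise the alarm if, for some pair $(l,k)$ of a closed level, either of the following holds.
>    - The level is coarse, and the average of some user's completed entry samples differs from $\hat\theta_{lk}$ by more than $3\epsilon_l$.
>    - The level is fine, and $U(z)>H+\rho^2/T$ for every $z\in[-2,2]$ with $|z-\hat\theta_{lk}|\le2\epsilon_l$.
>
> After the alarm, give each user a fresh *personal copy*, which performs only step 3, with $l_*=\infty$.

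If $\sqrt T\le\rho<n$, we omit audits and alarms. If $\rho>\sqrt{nT}$, we use personal copies from the start. The algorithm needs neither $\mathcal D$ nor $\Delta$.

## 4 Regret Analysis

Define the non-increasing function

$$F(\rho)=\sqrt{nT}+T\min\Big\{1,\ \frac{n^{2/3}}\rho+\frac{n^3}{\rho^3}\Big\}.$$

**Theorem 1.** *Let $T\ge\max\{n,8/\kappa\}$. On every connected graph, every algorithm, even one that knows $\mathcal D$, satisfies*

$$R_0\ge c\kappa\sqrt T\qquad\text{and}\qquad R_1\ge c\kappa F(R_0).$$

**Theorem 2.** *For every $\rho\ge\sqrt T$, every $N$ and every $\mathcal D$, SemiAudit satisfies*

*(i) $\mathbb ER(T)\le Cd^2\iota^2\rho$ on every instance with $\max_j\|\Delta_j\|\le\rho/(4t_{\rm mix}T)$;*

*(ii) $\mathbb ER(T)\le Cd^3\iota^3F(\rho)$ on every instance.*

**Corollary 3.** *Let $\Psi^*=\min\{n,T/n\}^{-1/3}$. Some algorithm has*

$$R_1=\widetilde O(d^3\sqrt{nT})\qquad\text{and}\qquad R_0=\widetilde O(d^2\Psi^*\sqrt{nT}).$$

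*Conversely, in the setting of Theorem 1, let $M\ge1$ and $T>n(M/(c\kappa))^2$. Every algorithm with $R_1\le M\sqrt{nT}$ has*

$$R_0\ge\frac{c\kappa}M\,\Psi^*\sqrt{nT}.$$

*Proof.* Take $\rho=\Psi^*\sqrt{nT}=\max\{n^{1/6}T^{1/2},n^{5/6}T^{1/6}\}$. Then $F(\rho)\le3\sqrt{nT}$, and Theorem 2 gives the first claim. For the converse, $(M/(c\kappa))\sqrt{n/T}<1$, so Theorem 1 bounds both $n^{2/3}/R_0$ and $n^3/R_0^3$ by this number. Rearranging gives the claim. ∎

Theorem 2 rests on the following property of the statistic (1).

**Lemma 4.** *Fix a pair $(l,k)$. Let $\theta_j$ be the mean of its comparison for user $j$, and let $n_j$ be that user's current number of audit samples. With probability at least $1-(2dT)^{-3}$, at all times and for all $z\in[-2,2]$,*

$$\frac1{20}\sum_j(n_j-2K)_+(\theta_j-z)^2-H\ \le\ U(z)\ \le\ \sum_jn_j(\theta_j-z)^2+H .$$

The term $\sqrt{nK}$ in $H$ is sampling noise. The term $n/K$ bounds the bias that users can create by leaving in the middle of a block. They balance at $K=n^{1/3}$. Lemma 4 and Theorem 2 are proved in Appendix C. In the rest of this section we prove the $n^{2/3}$ term of Theorem 1, leaving its other terms to Appendix B.

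**Scalar instances.** Let $u$ attain the maximum defining $\kappa$, and put

$$x_i(t)=\tfrac12\{b_i(t)^\top u-\min_kb_k(t)^\top u\}\in[0,1],\qquad \bar x_t=\max_ix_i(t),\qquad x_t=x_{a(t)}(t).$$

Thus $\mathbb E\bar x_t=\kappa$. A user of *type* $\theta\in[-1/4,1/4]$ has parameter $\theta u/2$ and baseline $-(\theta/2)\min_kb_k(t)^\top u$. Rewards take values $\pm1$ with mean $\theta x_t$, so the noise is 1-sub-Gaussian. The regret of a round is $|\theta|x_t$ if $\theta<0$, and $\theta(\bar x_t-x_t)$ otherwise.

**Departure schemes.** Users are served in the order $1,2,\dots,n$, each until that user leaves. A scheme maintains a finitely supported distribution $Q_t$ on types, starting from a prior $Q_1$. After round $t$ it computes

$$Q_t'(\theta)\propto Q_t(\theta)(1+\theta x_tr_t).$$

Depending on $Q_t'$, it either dismisses the user, in which case $\alpha_t=0$, or names a target $Q_t''$ with the same support and sets

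$$\alpha_t=\min_\theta Q_t'(\theta)/Q_t''(\theta)\le1.$$

If the user stays, then $Q_{t+1}=Q_t''$. Otherwise the next user arrives and $Q_{t+1}=Q_1$. For $g\in(0,1/8]$, consider two experiments.

- In *experiment 0*, all users have type $-g$, and the current user stays with probability $\alpha_t$.
- In *experiment 1*, the types are drawn independently from $Q_1$. A user of type $\theta$ who is not dismissed stays with probability $\alpha_tQ_t''(\theta)/Q_t'(\theta)\le1$.

If user $n$ leaves, we stop the experiment and complete the instance arbitrarily. Experiment 0 is an instance with $\Delta\equiv0$, and experiment 1 is a mixture of instances. Let $\mathbb P_0,\mathbb P_1$ be the laws of the stopped observable history. Let $D$ be the number of departures, and let $X=\sum_tx_t$ up to the stopping time. Then

$$g\,\mathbb E_0X\le R_0. \tag{2}$$

The departure rule in experiment 1 is rejection sampling. By induction and Bayes' rule, $Q_t$ is the posterior of the current user's type, and the probability of staying given the observed history is $\alpha_t$. Hence departures have the same conditional law in both experiments. Only the conditional laws of the rewards can differ.

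**Lemma 5.** *Suppose that $\mathbb E_0D\le n/4$, that $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le1/8$, and that always $\sum_\theta Q_t(\theta)\theta_+\ge v$, where $0<v\le g$. If $T\ge8/\kappa$, then $R_1\ge\kappa vT/40$.*

*Proof.* Let $E_t$ be the event that the experiment has not stopped before round $t$ and $\sum_{s<t}x_s\le4R_0/g$. Markov's inequality and (2) give $\mathbb P_0(E_t)\ge1/2$. Pinsker's inequality then gives $\mathbb P_1(E_t)\ge1/4$. The event $E_t$ is independent of $b(t)$, and $\sum_t\mathbf 1_{E_t}x_t\le4R_0/g+1$. Therefore

$$R_1\ge v\,\mathbb E_1\sum_t\mathbf 1_{E_t}(\bar x_t-x_t)\ge v\Big(\frac{\kappa T}4-\frac{4R_0}g-1\Big)\ge\frac{\kappa vT}8-4R_1 .\qquad∎$$

**Proof of the $n^{2/3}$ term in Theorem 1.** Set

$$\delta=\frac{n^{-1/3}}8,\qquad g=\min\Big\{\frac18,\frac{n^{2/3}}{512R_0}\Big\}.$$

Let $Q_1$ put mass $1/4$ on $2g$ and mass $3/4$ on $-2g$. Thus a random quarter of the users have their signs reversed. Write $p_t=Q_t(2g)=1/4+q_t$ and $Q_t'(2g)=1/4+q_t'$. The target is $Q_t'$ if $|q_t'|\le\delta$, and $Q_1$ otherwise. Consequently

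$$q_{t+1}=q_t'\mathbf 1\{|q_t'|\le\delta\},\qquad 1-\alpha_t\le4|q_t'|\mathbf 1\{|q_t'|>\delta\}.$$

The mean of $Q_t$ is $m_t=-g+4gq_t$, with $|m_t|\le1/4$. Direct calculation gives

$$q_t'-q_t=\frac{4gp_t(1-p_t)x_tr_t}{1+m_tx_tr_t},\qquad \mathbb E_0\Big[\frac{r_t}{1+m_tx_tr_t}\,\Big|\,\text{past},x_t\Big]=\frac{(-g-m_t)x_t}{1-m_t^2x_t^2}. \tag{3}$$

So $|q_t'-q_t|\le2gx_t$, and under $\mathbb P_0$ the conditional mean of $q_t(q_t'-q_t)$ is nonpositive. The conditional mean of $(q_t')^2-q_t^2$ is thus at most $4g^2x_t$. Summing over $t$, and using $q_1=0$ and (2), we obtain

$$\mathbb E_0\sum_t(q_t')^2\mathbf 1\{|q_t'|>\delta\}\le4gR_0,\qquad\text{hence}\qquad \mathbb E_0D\le\frac{16gR_0}\delta\le\frac n4 .$$

The divergence between $\pm1$ variables with means $a$ and $b$ is at most $(a-b)^2/(1-b^2)$. By the chain rule,

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\mathbb E_0\sum_t\frac{(4gq_tx_t)^2}{15/16}\le18\delta^2gR_0\le\frac18 .$$

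Finally $p_t\ge1/8$, so Lemma 5 applies with $v=g/4$. It gives $R_1\ge c\kappa T\min\{1,n^{2/3}/R_0\}$. ∎

**Remark 1.** In the notation of Choi et al., $B_k\succeq\lambda I$ for every $k$. Hence

$$\Gamma_j=B_j+\lambda^2\sum_{k\ne j}l_{jk}^2B_k^{-1}\preceq B_j+\frac{\lambda}{\deg(j)}I\preceq2B_j .$$

Their factor $\Psi_{j,T}$ is a ratio of sums of $\Gamma_j^{-1}$-norms to sums of $B_j^{-1}$-norms, so it is at least $1/\sqrt2$. Their algorithm uses $\|\Delta_j\|$ only in its variance parameter, where the universal bound $\|\Delta_j\|\le2$ may be substituted.

**Remark 2.** For users of negative type, our baseline is minus the optimal linear reward, as in the simulations of Choi et al. It makes exploitation uninformative, and this matters. Let $d=1$ with fixed arms $\pm1$, so that $\kappa=1$. If the baseline is known to be zero, then $R_0=\widetilde O(\sqrt T)$ and $R_1=\widetilde O(\sqrt{nT})$ are simultaneously attainable (Appendix D). By Corollary 3, an unknown baseline raises the first rate by a factor of at least $n^{1/6}$, up to logarithms.

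## 5 Concluding Remarks

When arrivals can respond to the learner, a robust algorithm can gain a factor $\min\{n,T/n\}^{1/3}$ from a correct graph, and no more. For $T\ge n^2$ the limit is the number of users, and for shorter horizons it is the number of rounds per user.

The bounds match in $n$, $T$ and $\rho$ up to logarithms. We have not optimized the dependence on $d$ and $\kappa$, and we make no claim of computational efficiency for the search over $\Pi$. The lower bound uses responsive arrivals and does not address schedules fixed in advance.

## Supplementary Material

Appendix A collects concentration inequalities. Appendices B and C complete the proofs of Theorems 1 and 2. Appendix D proves the claim in Remark 2.

### A Auxiliary Lemmas

Let $\mathcal H_t$ be generated by the past, the user $j_t$, and the algorithm's choice of step and pair in round $t$. It does not include $b(t)$ or the sign $\sigma$. Write $\xi_t=y_t-\mathbb E[y_t\mid\mathcal H_t]$.

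**Lemma 6.** *A comparison of $\pi$ and $\pi'$ satisfies $\mathbb E[y_t\mid\mathcal H_t]=V_{j_t}(\pi)-V_{j_t}(\pi')$ and $\mathbb E[e^{\lambda\xi_t}\mid\mathcal H_t]\le e^{10\lambda^2}$ for all real $\lambda$.*

*Proof.* The sign is independent of the contexts and the baseline, which gives the mean. The variable $2\sigma(r_t-\eta_t)$ lies in $[-4,4]$ and, after centering, contributes $e^{8\lambda^2}$ by Hoeffding's lemma. Conditionally on everything preceding the noise, $2\sigma\eta_t$ contributes $e^{2\lambda^2}$. ∎

**Lemma 7.** *Let $f_t$ be $\mathcal H_t$-measurable and fix $a>0$. With probability at least $1-2e^{-\iota/40}$, for all $t$,*

$$\Big|\sum_{s\le t}f_s\xi_s\Big|\le\frac a2\sum_{s\le t}f_s^2+\frac\iota{2a}.$$

*In particular, for fixed $v$, a sum of $v$ predictably selected noise terms has absolute value at most $\sqrt{\iota v}$ with this probability.*

*Proof.* Apply Ville's maximal inequality to the supermartingales $\exp(\pm\lambda\sum f_s\xi_s-10\lambda^2\sum f_s^2)$, with $\lambda=a/20$. For the last claim take $f_s\in\{0,1\}$ and $a=\sqrt{\iota/v}$. ∎

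We apply Lemma 7 a number of times that is polynomial in $dT$. A large enough $C_0$ covers all the resulting union bounds.

### B Proof of Theorem 1

#### B.1 The cubic term

Here departures hide a rare type perfectly. Set $g=\min\{1/8,\,n/(720R_0)\}$ and $\mathcal I=[g^2/2,3g^2/2]$. For $p\in\mathcal I$, define

$$Q^p(g)=p,\qquad Q^p(-g\pm g^2)=\frac{1-p}2\mp\frac pg .$$

Each $Q^p$ has mean exactly $-g$, and each of its two negative types has mass at least $1/4$.

Start from $Q_1=Q^{g^2}$. Suppose $Q_t=Q^{p_t}$, and let $p_t'=Q_t'(g)$. If $p_t'\in\mathcal I$, the target is $Q^{p_t'}$. Otherwise the user is dismissed. The posterior mean is always $-g$, so $\mathbb P_0=\mathbb P_1$.

It remains to count departures. Put $h_t=x_tr_t/(1-gx_tr_t)$. Then $|h_t|\le2x_t$, the conditional mean of $h_t$ is zero by the second identity in (3) with $m_t=-g$, and

$$Q_t'(\theta)=Q_t(\theta)\{1+(\theta+g)h_t\}.$$

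In particular $|p_t'-p_t|\le6g^3x_t$.

Suppose first that $p_t'\in\mathcal I$. The distributions $Q_t'$ and $Q^{p_t'}$ agree at $g$. At either negative type they differ by at most

$$2g^2x_t+6g^3x_t\Big(\frac12+\frac1g\Big)\le9g^2x_t .$$

Hence $1-\alpha_t\le36g^2x_t$.

For dismissals, put $q_t=p_t/g^2-1$ and $q_t'=p_t'/g^2-1$. The increment $q_t'-q_t$ is conditionally centered and bounded by $6gx_t$. Moreover $q_1=0$ and $q_{t+1}=q_t'\mathbf 1\{|q_t'|\le1/2\}$. Summing second moments gives

$$\mathbb E_0\sum_t(q_t')^2\mathbf 1\{|q_t'|>1/2\}\le36g^2\,\mathbb E_0X .$$

The expected number of dismissals is therefore at most $144g^2\mathbb E_0X$.

Altogether, $\mathbb E_0D\le180gR_0\le n/4$ by (2). Lemma 5 with $v=g^3/2$ gives $R_1\ge c\kappa T\min\{1,n^3/R_0^3\}$.

#### B.2 The square-root terms

This part is standard. Serve the users cyclically and give them independent uniform types $\pm g$, with $g^2=n/(32T)$. Let $s_t$ be the posterior mean of the current user's sign before round $t$.

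Each user's posterior mean is a martingale. It moves only in that user's rounds, of which there are at most $2T/n$, and by at most $2g$ each time. Thus $\mathbb Es_t^2\le8g^2T/n=1/4$. The conditional regret is

$$g\Big\{\frac{1+s_t}2(\bar x_t-x_t)+\frac{1-s_t}2x_t\Big\}\ge\frac{g\bar x_t(1-|s_t|)}2 .$$

Since $\bar x_t$ is independent of $s_t$, we get $R_1\ge\kappa gT/4\ge c\kappa\sqrt{nT}$. The same argument with one sign shared by all users and $g^2=1/(32T)$ gives $R_0\ge c\kappa\sqrt T$.

Averaging the three lower bounds on $R_1$ proves Theorem 1. ∎

### C Proof of Theorem 2

#### C.1 Proof of Lemma 4

Let $\Omega_s=\sum_{s'<s}\omega_{s'}w_{s'}$. We first claim that

$$\omega_s^2w_s\le4\Omega_s/K\qquad(s\ge2). \tag{4}$$

For $2\le s\le K$, we have $\Omega_s=s(s-1)/K$ and $\omega_s^2w_s=2s^2/K^2$. For $s>K$, the preceding group of $K$ blocks has lengths $w_s/2$ and average weight at least $1/2$, so $\Omega_s\ge Kw_s/4$. This proves (4).

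Let $s_j$ be the first unfinished block of user $j$, which may be empty. Put $\zeta_j=\theta_j-z\in[-4,4]$ and

$$I=\sum_j\Omega_{s_j}\zeta_j^2,\qquad J=\sum_j\omega_{s_j}^2w_{s_j}\zeta_j^2 .$$

If $n_j>2K$, then $s_j>K$ and $n_j-2K\le\Omega_{s_j}+w_{s_j}\le5\Omega_{s_j}$. Using (4), and $\omega_1^2w_1=2/K^2$ for users in their first block, we obtain

$$\frac15\sum_j(n_j-2K)_+\zeta_j^2\le I\le\sum_jn_j\zeta_j^2,\qquad J\le\frac{4I}K+\frac{32n}{K^2}. \tag{5}$$

Let $U^\circ$ be the statistic (1) with each $y-z$ replaced by its noise $\xi$. A block of length $w$ and weight $\omega$, containing $v$ samples with noise sum $S$, contributes to $U(z)-U^\circ$ the amount

$$\omega\zeta_jS-\omega\frac{w-v}{w-1}\zeta_jS+\frac{\omega}{w-1}\binom v2\zeta_j^2 .$$

Sum these three terms over all blocks to write $U(z)=U^\circ+Z-Y+W$. Finished blocks contribute exactly $I/2$ to $W$, so

$$I/2\le W\le\tfrac12\sum_jn_j\zeta_j^2. \tag{6}$$

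By Lemma 7 we may assume that $|\xi_t|\le\sqrt\iota$ for all $t$, and that the first $v$ noise terms of every block have a sum of absolute value at most $\sqrt{\iota v}$, for every $v$.

*The term $U^\circ$.* We have $U^\circ=\sum_tf_t\xi_t$, where $f_t$ is $\omega/(w-1)$ times the sum of the earlier noise terms in the same block. Thus $f_t^2\le\iota/(w-1)$, and each block contributes at most $2\iota$ to $\sum f_t^2$. There are at most $nK(1+\log_2T)\le nK\iota/2$ nonempty blocks. Lemma 7 with $a=(nK\iota)^{-1/2}$ gives $|U^\circ|\le\sqrt{nK\iota^3}$.

*The term $Y$.* Only nonempty unfinished blocks contribute, at most one per user. By Cauchy–Schwarz and (5),

$$|Y|\le\sqrt{n\iota J}\le\frac{KJ}{32}+\frac{8n\iota}K\le\frac I8+\frac{9n\iota}K .$$

*The term $Z$.* For fixed $z$, this is a noise sum with predictable coefficients, whose squares sum to at most $I+J\le5I+32n/K$. Apply Lemma 7 with $a=1/20$ on a grid of spacing $1/T$ in $[-2,2]$. Rounding $z$ to the grid changes $Z$ by at most $\sqrt\iota$ and the sum of squares by at most 8. Since $K\le n$, for every $z$ we get

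$$|Z|\le\frac{5I+32n/K+8}{40}+10\iota+\sqrt\iota\le\frac I8+\frac{12n\iota}K .$$

Together these bounds give $|U(z)-W|\le I/4+H$. The lemma follows from (5) and (6). ∎

#### C.2 Regret of the algorithm

Assume first that $\max\{n,\sqrt T\}\le\rho\le\sqrt{nT}$. Define $\mathrm{gap}_j(\pi)=\max_\Pi V_j-V_j(\pi)$. Given $\mathcal H_t$, the expected regret of a round is at most $2/T$ plus the larger gap of the two compared policies. It therefore suffices to bound the sum of these gaps. We do this in six steps.

**(a) A good event.** With probability at least $1-1/T$, all of the following hold, including for the personal copies.

- Every completed learning average and every completed coarse entry average at level $l$ has noise at most $\epsilon_l$ in absolute value.
- The conclusion of Lemma 4 holds for every audited pair.
- After $t$ rounds, for every $t$, the empirical feature of every $\pi\in\Pi$ is within $\sqrt{d\iota/t}$ of $\phi(\pi)$.

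The first statement follows from Lemma 7. The third follows from Hoeffding's inequality and a $1/2$-net of the sphere, with failure probability at most $T(15T)^de^{-d\iota/8}$.

At least $d\iota4^{l-1}$ rounds precede the opening of level $l\ge1$. Hence $\|\hat\phi_l(\pi)-\phi(\pi)\|\le2\epsilon_l$, which also holds trivially for $l=0$. The complement of the good event contributes at most 2 to the expected sum of gaps.

**(b) Gaps of active policies.** Let $\theta_{jlk}$ be the mean of comparison $(l,k)$ for user $j$. For a closed level put $e_{jl}=\max_k|\theta_{jlk}-\hat\theta_{lk}|$, and call the level *bad for $j$* if $e_{jl}>4\epsilon_l$. Expanding in the chosen basis gives, for $\pi,\pi'\in A_l$,

$$\big|V_j(\pi)-V_j(\pi')-\hat V_l(\pi)+\hat V_l(\pi')\big|\le4\epsilon_l+d(4\epsilon_l+e_{jl})\le d(8\epsilon_l+e_{jl}).$$

If the level is not bad, the best policy for $j$ in $A_l$ therefore survives in $A_{l+1}$. In every case, each policy of $A_{l+1}$ is within $d(20\epsilon_l+e_{jl})$ of that best policy. This is at most $24d\epsilon_l$ if the level is not bad, and at most $6de_{jl}$ if it is. Summing over levels gives

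$$\mathrm{gap}_j(\pi)\le48d\epsilon_l+6d\sum_{l'<l}e_{jl'}\mathbf 1\{l'\text{ is bad for }j\}\qquad(\pi\in A_l). \tag{7}$$

Before the alarm, a coarse level is not bad for any user who has completed its entry audits.

**(c) The cost of learning and auditing.** Consider an entry audit at level $l$. The user has completed all lower levels. If $l$ is coarse, the gap is at most $48d\epsilon_l$, and $\iota4^l\epsilon_l\le\sqrt{2K\iota}$. If $l$ is fine, then $A_l\subseteq A_{l_0}$, where $l_0$ is the first fine level. The gap is then at most $48d\epsilon_{l_0}$, and $2K\epsilon_{l_0}\le\sqrt{2K\iota}$. Since $n\sqrt K\le\rho$, all entry audits together cost at most

$$48nd^2l_*\sqrt{2K\iota}\le Cd^2\iota^2\rho.$$

For the other rounds before the alarm, consider the first term of (7). Its expected contribution from random audits is at most $48dl_*\gamma T$. Its contribution from learning rounds is at most

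$$48d\Big(\sum_{l<l_*}d\iota4^l\epsilon_l+T\epsilon_{l_*}\Big)\le48d\Big(\frac{d\iota T}\rho+2\rho\Big).$$

As $\rho\ge\sqrt T$, the total in this step is at most $Cd^2\iota^2\rho$.

**(d) The cost of undetected differences.** Let $\tau$ be the round in which the alarm is raised, or $T$ if there is none. For a pair $(l,k)$ of a closed fine level, define

$$\chi_{jlk}=(\theta_{jlk}-\hat\theta_{lk})^2\,\mathbf 1\{|\theta_{jlk}-\hat\theta_{lk}|>4\epsilon_l\}\le16 .$$

If the level is closed by the end of round $\tau-1$, then at that time some $z\in[-2,2]$ within $2\epsilon_l$ of $\hat\theta_{lk}$ has $U(z)\le H+\rho^2/T$. For this $z$ we have $\chi_{jlk}\le4(\theta_{jlk}-z)^2$. User $j$ has received exactly $(n_j-2K)_+$ random audits of the pair. On the good event, Lemma 4 thus gives

$$\sum_{t\le\tau}\chi_{j_tlk}\mathbf 1\{\text{round }t\text{ is a random audit of }(l,k)\}\le80\Big(2H+\frac{\rho^2}T\Big)+16 .$$

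Off the good event, the sum is at most $16T$.

Call round $t$ *eligible* if $t\le\tau$, level $l$ is already closed, and the round is not an entry audit. Eligibility and $\chi_{j_tlk}$ are determined before the random selection, which picks $(l,k)$ with probability $\gamma/(d\epsilon_l)$. Taking expectations yields

$$\mathbb E\sum_{t\text{ eligible}}\frac{\chi_{j_tlk}}{\epsilon_l}\le\frac{Cd}\gamma\Big(H+\frac{\rho^2}T\Big).$$

Now $e_{jl}\mathbf 1\{l\text{ is bad for }j\}\le\sum_k\chi_{jlk}/(4\epsilon_l)$. Summing over at most $d\iota$ pairs, the second term of (7) contributes at most

$$Cd^3\iota\Big(\frac{HT}\rho+\rho\Big)\le Cd^3\iota^3F(\rho).$$

Here we used $\sqrt{nK}\le n^{2/3}$, $n/K\le2n^{2/3}+2n^3/\rho^2$ and $n\le\rho\le\sqrt{nT}$.

**(e) The cost after the alarm.** A personal copy learns from one user only, so none of its levels is bad for that user. Suppose it spends $t_l\le d\iota4^l$ rounds at level $l$, and $T_j$ rounds in total. It uses at most $\iota$ levels, so by (7) its gaps sum to at most

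$$48d\sum_l\epsilon_lt_l\le48d\sqrt{d\iota}\sum_l\sqrt{t_l}\le48d^{3/2}\iota\sqrt{T_j}.$$

The sum over users is at most $48d^{3/2}\iota\sqrt{nT}$. Steps (c)–(e) prove part (ii).

**(f) A nearly correct graph.** Let $\beta=\max_{j,j'}\|\mu_j-\mu_{j'}\|$, and let $P$ be the transition matrix of the lazy walk. For $m=t_{\rm mix}$,

$$\mu-P^m\mu=\tfrac12\sum_{s<m}P^s\Delta .$$

Any two rows of $P^m$ are within total variation $1/2$. Hence $\beta\le m\max_j\|\Delta_j\|+\beta/2$. Under the hypothesis of part (i), this gives $\beta\le\gamma/2$, so $|\theta_{jlk}-\theta_{j'lk}|\le\gamma\le\epsilon_l$ for all $l\le l_*$.

On the good event it follows that $e_{jl}\le2\epsilon_l$ for all users and closed levels. No level is bad, and no coarse alarm occurs. For a fine pair, $z=\theta_{1lk}$ is an admissible candidate, and Lemma 4 gives $U(z)\le T\gamma^2+H=\rho^2/T+H$. So no fine alarm occurs either. Only the costs in step (c) remain, which proves part (i).

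Two ranges of $\rho$ are left. If $\sqrt T\le\rho<n$, steps (c) and (f) without audits give part (i), and part (ii) holds because $F(\rho)\ge T$. If $\rho>\sqrt{nT}$, step (e) gives both parts. ∎

### D Regret when the baseline is known to be zero

With arms $\pm1$ and zero baseline, $y_t=b_{a(t)}r_t$ equals $\mu_{j_t}$ plus 1-sub-Gaussian noise, whichever arm is played. The usual full-information argument applies.

Let $f_t$ be the average of all earlier observations, and let $h_t$ be the average of the current user's earlier observations. Clip both to $[-1,1]$ and set empty averages to zero. Put

$$Z_t=\sum_{s\le t}\{(f_s-y_s)^2-(h_s-y_s)^2\}.$$

Play the sign of $f_t$ until $Z_t$ first exceeds $6\iota^2$, and the sign of $h_t$ afterwards.

Let $S_t^f=\sum_{s\le t}(f_s-\mu_{j_s})^2$, and define $S_t^h$ similarly. By Lemma 7, with probability at least $1-1/T$ we have $S_T^h\le n\iota^2$ and, for all $t$,

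$$\tfrac12S_t^f-\tfrac32S_t^h-4\iota\le Z_t\le\tfrac32S_t^f+4\iota .$$

If $\Delta\equiv0$, we may also assume $S_T^f\le\iota^2$, and then no switch occurs. In general, $S_t^f\le Cn\iota^2$ up to the switch. The regret of a round is at most twice the error of the prediction used. Cauchy–Schwarz gives $R_0\le C\iota\sqrt T$ and $R_1\le C\iota\sqrt{nT}$. ∎
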